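# Realizability of Nonsmooth Control Barrier Functions on Rectilinear Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive synthesis of Wiltz and Dimarogonas yields a generally nonsmooth Control Barrier Function (CBF), which is implemented by interpolating values on a grid. We ask how much of its guaranteed ascent rate a grid function can retain when the nodal values are chosen freely. The answer depends on the admissible velocities along the ridge, that is, at the kinks where some generalized gradient violates the ascent condition. If the convexified system cannot stop on the ridge and can move some coordinate in both directions there, then every sufficiently fine grid retains the values and the ascent rate on a given compact set, up to any prescribed error. This covers bicycles and unicycles with positive minimum speed. If instead the CBF is semiconvex and the velocities near a ridge point lie in an orthant, then every close approximation loses a fixed amount of ascent, at every resolution and interpolation order. Even in the favorable case, interpolating the exact CBF values can fail however fine the grid is.

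## I. Introduction

A Control Barrier Function (CBF) certifies that some input keeps a system within its constraints [3]. Under input constraints, useful CBFs often have kinks. A vehicle heading straight at an obstacle must pass on the left or on the right, and the CBF has a kink where the two choices are equally good.

Wiltz and Dimarogonas [1] therefore work with Dini derivatives. For a constraint $h(x)\ge0$, they define
$$H_T(x_0)=\max_{\boldsymbol u}\min_{t\in[0,T]}\ h(\boldsymbol x(t))-\gamma t,$$
where the trajectory must visit a terminal set on which $h\geq\delta$ can be maintained. Assuming that $H_T$ is locally Lipschitz and $\gamma<\delta/T$, they derive the ascent rate $\gamma$ on $\{H_T<\delta-\gamma T\}$. This rate lets $H_T+\lambda(t)$ follow a time-varying constraint.

The safety filter in [1] uses an interpolant of $H_T$ on a rectilinear grid. Refining the grid makes the values converge, but the interpolant can have kinks only on grid faces. It is thus unclear whether *any* choice of nodal values retains the ascent rate. This paper gives a construction and a lower bound for that question.

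### A. Related Work

Reachability-based CBFs are commonly computed on grids [1], [4]. The results on shiftable CBFs in [1], [2] concern the exact function. For a learned CBF of a Dubins car, Hess et al. [5, App. D.1] observe that the safety filter becomes infeasible near the head-on kink.

The closest theory concerns piecewise affine Lyapunov functions. Without inputs, these exist on suitable fine triangulations because a smooth Lyapunov function can be interpolated [6]. With inputs, smooth certificates face obstructions [9], [10], so that argument is not generally available. Baier and Hafstein [7] and Baier, Braun, Grüne and Kellett [8] search for nonsmooth control Lyapunov functions on a given triangulation by mixed-integer programming. We know of no earlier criterion for when a grid that is not fitted to the kinks retains a nonsmooth certificate.

Several of our tools are classical. The regularization by quadratic convolution follows [11], and Lemma 1 is a variant of the converse Lyapunov construction in [12]. Modifying a flow inside disjoint thin boxes is Wilson's plug technique [13]. The lower bound uses the upwind monotonicity familiar from numerical Hamilton–Jacobi theory [14].

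### B. Contributions

Let a locally Lipschitz function with a guaranteed ascent rate be given.

- Suppose that at each ridge point the convexified system cannot stop and some coordinate can move both ways. Then fine grids lose arbitrarily little on compact sets (Theorem 2). The dimension and the shape of the ridge are arbitrary.
- Suppose that near a ridge point the function is semiconvex and the velocities lie in an orthant. Then every close approximation on a grid loses a fixed amount of ascent (Theorem 7).
- For semiconvex functions and single integrators that cannot stop, these results give an exact criterion (Corollary 8).
- Interpolating exact values can fail where other nodal values succeed (Proposition 10, Example 1).

### C. Outline

Sections II and III give the definitions and the problem. Section IV contains the construction and Section V the lower bounds. Section VI presents examples, and Section VII concludes.

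### D. Notation

Trajectories are bold, $\mathcal B_r(x)$ is a closed ball, and $\partial b$ is Clarke's generalized gradient. Orthants are closed. A function $b$ is *semiconvex* on a ball if $b+\frac C2\|\cdot\|^2$ is convex there for some $C>0$. Angles are treated as real coordinates.

## II. Preliminaries

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $\mathcal U$ is compact and $f$ is continuous and locally Lipschitz in $x$, uniformly in $u$. Put
$$F(x)=\operatorname{conv}f(x,\mathcal U),\qquad S(x,p)=\max_{v\in F(x)}p\cdot v .$$
A *trajectory* is a Lipschitz curve with $\dot{\boldsymbol x}\in F(\boldsymbol x)$ almost everywhere (a.e.). A *field* is a convex combination, with constant weights, of finitely many maps $f(\cdot,u)$. Each $v\in F(x)$ is the value at $x$ of some field.

### A. Control Barrier Functions in the Dini Sense

For locally Lipschitz $b$, define
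$$db(x;v)=\liminf_{s\downarrow0}\frac{b(x+sv)-b(x)}s,\qquad \operatorname{asc}b(x)=\sup_{u\in\mathcal U}db(x;f(x,u)).$$
Where $b$ is differentiable, $\operatorname{asc}b(x)=S(x,\nabla b(x))$. The CBF inequality is
$$\operatorname{asc}b(x)\ge-\alpha(b(x)), \tag{2}$$
with $\alpha$ continuous, strictly increasing and $\alpha(0)=0$. As in [2], $b$ is a *shiftable* CBF if (2) holds on $\{b\ge-\Lambda\}$ for some $\Lambda>0$.

### B. Grids

A *grid* is a product of $n$ locally finite subsets of $\mathbb R$, each unbounded in both directions. It divides $\mathbb R^n$ into closed boxes, called cells. Its mesh size $\Delta$ is the supremum of their edge lengths.

A *grid function* is the multilinear interpolant of arbitrary nodal values. More generally, a continuous function is *cellwise smooth* if its restriction to each closed cell is $C^1$. This includes continuous piecewise polynomial interpolants of any order.

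### C. Smooth Potentials

**Lemma 1.** Let $\mathcal X\subset\mathbb R^n$ be compact, let $\Gamma:\mathcal X\rightrightarrows\mathbb R^n\times\mathbb R$ have nonempty values and compact graph, let $\phi:\mathbb R^n\to\mathbb R$ be continuous, and let $\varepsilon>0$. Suppose that every solution of $(\dot{\boldsymbol x},\dot{\boldsymbol y})\in\operatorname{conv}\Gamma(\boldsymbol x)$ with $\boldsymbol x$ in $\mathcal X$, on any interval $[0,t_f]$, satisfies
$$\boldsymbol y(t_f)-\boldsymbol y(0)\le\phi(\boldsymbol x(t_f))-\phi(\boldsymbol x(0))+\varepsilon .$$
Then some smooth $W:\mathbb R^n\to\mathbb R$ satisfies $|W-\phi|\le3\varepsilon$ on $\mathcal X$ and $\nabla W(x)\cdot v\ge\eta-\varepsilon$ for all $x\in\mathcal X$, $(v,\eta)\in\Gamma(x)$.

The proof is in the appendix.

## III. Problem Setting

Let $\mathcal D$ be open, $b:\mathcal D\to\mathbb R$ locally Lipschitz and $g:\mathcal D\to\mathbb R$ continuous, with
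$$\operatorname{asc}b\ge g\quad\text{on }\mathcal D. \tag{3}$$
Typical choices are $g=-\alpha(b)$ and $g=\gamma$.

### A. Assumption on the Ridge

Define
$$m_b(x)=\min_{p\in\partial b(x)}S(x,p),\qquad \mathcal R=\{x\in\mathcal D\mid m_b(x)<g(x)\}.$$
We call $\mathcal R$ the *ridge*.

A state $x$ is *steerable* if $0\notin F(x)$ and $F(x)$ lies in no orthant. The second condition means that some coordinate $f_i(x,\cdot)$ takes both signs. The steerable states form an open set $\mathcal O$.

**Assumption 1.** $\mathcal R\subseteq\mathcal O$.

For the bicycle of [1], every state is steerable: the velocity along the heading is positive, and the heading rate takes both signs. The same holds for a unicycle with positive minimum speed that can turn both ways.

### B. Objective

We call $(b,g)$ *realizable* if, for every compact $\mathcal X\subset\mathcal D$ and $\varepsilon>0$, every grid of sufficiently small mesh size carries a grid function $\hat b$ with
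$$|\hat b-b|\le\varepsilon,\qquad \operatorname{asc}\hat b\ge g-\varepsilon\qquad\text{at every point of }\mathcal X. \tag{4}$$
We want to decide which pairs are realizable.

## IV. CBF Realization on Grids

### A. Realization Approach

**Theorem 2.** If (3) and Assumption 1 hold, then $(b,g)$ is realizable.

The idea is to follow the steepest ascent of a smoothed version of $b$. This achieves nearly the rate $g$ unless the state lingers near the ridge. To prevent lingering, we place thin walls across the flow. Inside a wall, the feedback first records its choice of side as a small offset of one coordinate. It then reads that offset by switching on a coordinate plane. Only such planes will need to carry kinks, and a grid can reproduce those.

Fix $\mathcal X$ and $\varepsilon$. Let $M$ bound $\|f\|$, and let $L$ be a Lipschitz constant of $f$ in $x$, on a ball containing the unit neighborhood of $\mathcal X$.

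### B. Regularization

**Lemma 3.** There are $C>0$ and finitely many affine functions $\ell_j$ such that $q=\max_j\ell_j-\frac C2\|\cdot\|^2$ has the following properties.

1. $|q-b|\le\varepsilon$ on $\mathcal X$.
2. The compact set $\Sigma=\{x\in\mathcal X\mid m_q(x)\le g(x)-2\varepsilon\}$ lies in $\mathcal O$.
3. $\Sigma$ is a finite union of compact sets $\Sigma_l\subseteq\{\sigma_l=0\}$, where $\sigma_l$ is affine with unit gradient $\nu_l$. For $x\in\Sigma_l$, the product $\nu_l\cdot v$ takes a positive and a nonpositive value on $F(x)$.

*Proof.* Let $\mathcal X^+\subset\mathcal D$ be a compact neighborhood of $\mathcal X$, and let $L_b$ be a Lipschitz constant of $b$ on it. For $x\in\mathcal X$, maximize $b(y)-\frac C2\|x-y\|^2$ over $y\in\mathcal X^+$. The maximum is within $L_b^2/(2C)$ of $b(x)$. Each maximizer is within $2L_b/C$ of $x$, hence interior for large $C$.

At a maximizer, $p=C(y-x)$ satisfies $p\in\partial b(y)$ and $db(y;v)\le p\cdot v$ for all $v$. By (3), $(y,p)$ lies in the compact set
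$$\mathcal P=\{(y,p)\mid y\in\mathcal X^+,\ p\in\partial b(y),\ S(y,p)\ge g(y)\}.$$

Restricting $y$ to a finite net $\{y_j\}$ gives a function $q$ of the stated form, with branch gradients $p_j(x)=C(y_j-x)$. As the net is refined, maximizing pairs $(x,y_j)$ accumulate only at maximizing pairs of the unrestricted problem. Letting $C\to\infty$ with sufficiently fine nets thus gives a sequence $q\to b$, uniformly on $\mathcal X$, whose active pairs $(x,p_j(x))$ approach $\mathcal P$ uniformly. Far along the sequence, item 1 holds and
$$S(x,p_j(x))\ge g(x)-\varepsilon\quad\text{for }x\in\mathcal X\text{ and }j\text{ active at }x. \tag{5}$$

The set $\partial q(x)$ is the convex hull of the active gradients. Hence $m_q$ is lower semicontinuous and $\Sigma$ is compact. By Carathéodory's theorem, any limit $(x,p)$ of points of the graphs of $\partial q$ over $\mathcal X$, along the sequence, has $p\in\partial b(x)$. The sets $\Sigma$ therefore accumulate only in $\mathcal R$. Since $\mathcal O\supseteq\mathcal R$ is open, item 2 eventually holds.

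Let $x\in\Sigma$. Choose an active $j$ minimizing $S(x,p_j)$, and $v\in F(x)$ attaining $S(x,p_j)$. Some convex combination $p$ of active gradients has $p\cdot v\le g(x)-2\varepsilon$. By (5), some active $j'$ then has $(p_j-p_{j'})\cdot v\ge\varepsilon$. If $v'$ attains $S(x,p_{j'})$, then
$$(p_j-p_{j'})\cdot v'\le S(x,p_j)-S(x,p_{j'})\le0 .$$
The vector $\nu=p_j-p_{j'}$ is the constant gradient of $\ell_j-\ell_{j'}$. Thus the compact sets
$$\{x\in\Sigma\mid \ell_j(x)=\ell_{j'}(x),\ S(x,\nu)\ge\varepsilon,\ S(x,-\nu)\ge0\}$$
cover $\Sigma$, which proves item 3. ∎

Fix this $q$, and put
$$P=\max_{j,\,x\in\mathcal X}\|p_j(x)\|,\qquad C_1=CM^2+PLM,\qquad B=PM+\max_{\mathcal X}|g|.$$
Choose $t_w>0$ such that
$$2C_1t_w\le\varepsilon,\quad Bt_w\le\varepsilon,\quad |g(x)-g(x')|\le\varepsilon\ \text{ for }x,x'\in\mathcal X,\ \|x-x'\|\le2Mt_w. \tag{6}$$

### C. Placement of the Walls

Assume for now that $\Sigma\neq\emptyset$. For $x\in\mathcal O$, let $\omega(x)$ be the unit vector along the least-norm element of $F(x)$. It is continuous, and $\omega(x)\cdot v>0$ on $F(x)$.

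For $x\in\Sigma_l$, the ratio $\nu_l\cdot v/(\omega(x)\cdot v)$ is nonconstant on $F(x)$ by Lemma 3. Choose a coordinate $i$ that takes both signs on $F(x)$. Vectors with $v_i\ne0$ are dense in this convex set. Hence the ratio differs between some vector with $v_i>0$ and some vector with $v_i<0$. Extend these two vectors to fields.

By continuity and compactness, there are $c,\rho_0\in(0,1]$ such that the following holds for each $a\in\Sigma$. First,
$$\omega(a)\cdot v\ge c\qquad\text{for }x\in\mathcal B_{\rho_0}(a),\ v\in F(x). \tag{7}$$
Second, for each $\Sigma_l$ meeting $\mathcal B_{\rho_0}(a)$, there are a coordinate $i$ and fields $w_\pm$ such that, on this ball,
$$\pm(w_\pm)_i\ge c,\qquad|\nu_l\cdot(\hat w_+-\hat w_-)|\ge c,\qquad\text{where }\hat w_\pm=\frac{w_\pm}{\omega(a)\cdot w_\pm}. \tag{8}$$
Note that $c\le M$, and put $R=2+7M/c$.

**Lemma 4.** For all small $\rho>0$, there are finitely many $a_k\in\Sigma$ and affine functions $\tau_k$ with gradients $\omega(a_k)$ such that:

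1. The discs $\{\tau_k=0\}\cap\mathcal B_{2R\rho}(a_k)$ are pairwise disjoint.
2. Every trajectory starting within $\rho$ of $\Sigma$ passes, for some $k$, from $\tau_k<0$ to $\tau_k\ge\rho$ within time $7\rho/c$, without leaving $\mathcal B_{R\rho}(a_k)$.

*Proof.* Take a maximal $\rho$-separated set $\{a_k\}\subseteq\Sigma$. Let $\tau_k(x)=\omega(a_k)\cdot(x-a_k)-o_k$, with offsets $o_k\in[3\rho,4\rho]$ chosen successively.

At most $(8R+1)^n$ earlier discs meet $\mathcal B_{2R\rho}(a_k)$. On such a disc, with index $k'$, the values of $\omega(a_k)\cdot(x-a_k)$ lie in an interval of length $4R\rho\|\omega(a_k)-\omega(a_{k'})\|$. This is $o(\rho)$ uniformly. For small $\rho$, some $o_k$ avoids all these intervals, which gives item 1.

The initial point in item 2 is within $2\rho$ of some $a_k$, so $-6\rho\le\tau_k\le-\rho$ there. The claim follows from (7) and the speed bound $M$. ∎

Fix such a $\rho$ with $3R\rho\le\rho_0$ and $7\rho/c\le t_w$. The *walls* are
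$$\mathcal W_k=\{0\le\tau_k\le\theta_k\}\cap\mathcal B_{2R\rho}(a_k),\qquad0<\theta_k\le\theta .$$
For all small $\theta$, their mutual distances exceed some $r_0>0$ independent of $\theta$. Put $s_0=\min\{r_0,\rho\}/(4M)$, so that $2s_0\le t_w$. Fix $\theta$ so small that also
$$\theta\le cs_0,\qquad \frac{2PM}{s_0}\Big(\frac{2t_w}{s_0}+1\Big)\frac\theta c\le\varepsilon. \tag{9}$$
Every trajectory then has the following property:

**(W)** If $\boldsymbol x(t')\in\mathcal W_k$, then for $|t-t'|\le2s_0$ it meets no other wall and $\dot\tau_k\ge c$.

In particular, it spends at most time $\theta/c$ in walls during any interval of length $s_0$.

### D. Feedback Inside a Wall

Fix a wall $k$ and a piece $\Sigma_l$ meeting $\mathcal B_{\rho_0}(a_k)$. Write $\tau=\tau_k$, $\sigma=\sigma_l$ and $z=x_i$, with $i,w_\pm$ from (8). For a scale $\zeta\in(0,1]$, put
$$s_1=\frac{6M\zeta}c,\qquad s_2=\frac{c\zeta}{4M},\qquad\kappa=\frac{c^2}{16M},$$
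$$\xi(x)=|\sigma(x+s_2\hat w_+(x))|-|\sigma(x+s_2\hat w_-(x))| .$$
The sign of $\xi$ predicts which field leads farther from $\{\sigma=0\}$. Since $\|\hat w_\pm\|\le M/c$, we have $|\xi|\le1/2$. For small $\zeta$, the function $\xi$ is $3$-Lipschitz.

A *gate* occupies a layer $\tau_0\le\tau\le\tau_1+s_2$ of the wall, where $\tau_1=\tau_0+s_1$. In each strip $2m\zeta\le z\le(2m+2)\zeta$, $m\in\mathbb Z$, it prescribes these velocities:

| Stage | $w_+$ where | $w_-$ where |
|---|---|---|
| $\tau_0\le\tau\le\tau_1$ | $z\le(2m+1+\xi)\zeta$ | $z\ge(2m+1+\xi)\zeta$ |
| $\tau_1\le\tau\le\tau_1+s_2$ | $z\ge(2m+1)\zeta$ | $z\le(2m+1)\zeta$ |

Where several velocities are prescribed, all their convex combinations are allowed. The interfaces between stages are visited only at single instants, because $\dot\tau\ge c$.

The *slits* of the gate are the nonempty intersections of $\mathcal B_{R\rho}(a_k)$ with the sets
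$$\{z=2m\zeta,\ \tfrac{s_1}4\le\tau-\tau_0\le\tfrac{s_1}2\},\qquad\{z=(2m+1)\zeta,\ \tfrac{\kappa s_2}2\le\tau-\tau_1\le\kappa s_2\}.$$
Near each slit, the feedback is $w_+$ above its plane, $w_-$ below it, and both on it.

**Lemma 5.** For small $\zeta$, a solution that crosses the gate inside $\mathcal B_{R\rho}(a_k)$ either spends at least time $\kappa s_2/(2M)$ in slits, or exits with $|\sigma|\ge cs_2/4$.

*Proof.* In the first stage, the velocity near a plane $z=2m\zeta$ points away from it. A solution that is off these planes therefore stays off them. If it is on one at $\tau=\tau_0+s_1/2$, it has run along a slit for at least time $s_1/(4M)\ge\kappa s_2/(2M)$.

Otherwise it stays in one open strip from then on. There $E=z-(2m+1+\xi)\zeta$ satisfies $|E|\le3\zeta/2$ and
$$\tfrac{d}{dt}|E|\le-c+3M\zeta\le-c/2\qquad\text{a.e. where }E\ne0 .$$
Thus $E$ reaches zero within time $3\zeta/c$, during which $\tau$ grows by at most $s_1/2$, and it remains zero. The second stage is entered at a point $x^1$ with $z=(2m+1+\xi(x^1))\zeta$.

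During the second stage the state moves by at most $Ms_2/c=\zeta/4$, so it stays in the open strip. The middle plane is now repelling. If the solution lies on it at $\tau=\tau_1+\kappa s_2$, it has spent at least time $\kappa s_2/(2M)$ in a slit.

Otherwise it follows from then on one field $w_\varsigma$, whose sign satisfies $\varsigma\,\xi(x^1)\ge0$. Parametrizing by $\tau$, its exit point $x^2$ satisfies
$$\|x^2-x^1-s_2\hat w_\varsigma(x^1)\|\le2\kappa s_2M/c+O(s_2^2)\le cs_2/4 .$$
By (8), the two numbers $\sigma(x^1+s_2\hat w_\pm(x^1))$ differ by at least $cs_2$. The sign $\varsigma$ selects one of largest modulus, which is at least $cs_2/2$. Hence $|\sigma(x^2)|\ge cs_2/4$. ∎

In each wall, stack one gate for every $\Sigma_l$ meeting $\mathcal B_{\rho_0}(a_k)$, with total thickness $\theta_k\le\theta$. Choose the scales successively so that the distance traveled in all later gates is at most half the clearance $cs_2/4$ of each earlier gate. The remaining pieces $\Sigma_l$ are at least $2\rho_0/3$ away from $\mathcal B_{R\rho}(a_k)$.

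Let $\mathcal Z$ be the union of all slits. We obtain $t_*>0$ and $r_1\in(0,\rho/2]$ with the following property:

**(G)** A solution that crosses $\mathcal W_k$ inside $\mathcal B_{R\rho}(a_k)$ either spends at least time $t_*$ in $\mathcal Z$, or exits at distance at least $r_1$ from $\Sigma$.

If $\Sigma=\emptyset$, we use no walls and take arbitrary positive $s_0,t_*,r_1$.

### E. Proof of Theorem 2

Let
$$\beta=\mu\log\sum_je^{\ell_j/\mu}-\tfrac C2\|\cdot\|^2 .$$
For all $\mu>0$, the function $\beta+\frac C2\|\cdot\|^2$ is convex and $\|\nabla\beta\|\le P$ on $\mathcal X$. If $\mu\to0$ and $x_\mu\to x$, then $\nabla\beta(x_\mu)$ accumulates only in $\partial q(x)$. By compactness, we can fix $\mu$ such that $|\beta-q|\le\varepsilon$ and
$$\operatorname{asc}\beta(x)\ge g(x)-3\varepsilon\qquad\text{for }x\in\mathcal X,\ \operatorname{dist}(x,\Sigma)\ge r_1. \tag{10}$$

For $x\in\mathcal X$, let $G(x)$ consist of the velocities prescribed by gates at $x$ and, unless $x$ is interior to a wall, the maximizers of $\nabla\beta(x)\cdot v$ over $F(x)$. The map $G$ has nonempty values and compact graph. Let $\boldsymbol x:[0,t_f]\to\mathcal X$ solve $\dot{\boldsymbol x}\in\operatorname{conv}G(\boldsymbol x)$.

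Call a time $t_0$ *good* if $\operatorname{dist}(\boldsymbol x(t_0),\Sigma)\ge r_1$ and no wall is met during $(t_0,t_0+s_0]\cap[0,t_f]$.

*Step 1: Ascent persists after a good time.* Let $t_0$ be good and $t_0<t\le\min\{t_0+2t_w,t_f\}$. Consider the average rate
$$A(t)=\frac{\beta(\boldsymbol x(t))-\beta(\boldsymbol x(t_0))}{t-t_0}.$$
With $p=\nabla\beta(\boldsymbol x(t))$, semiconvexity gives
$$\beta(\boldsymbol x(t))-\beta(\boldsymbol x(t_0))\le\int_{t_0}^tp\cdot\dot{\boldsymbol x}\,ds+\tfrac C2M^2(t-t_0)^2 .$$
The integrand is at most $S(\boldsymbol x(t),p)+PLM(t-t_0)$. Therefore
$$A(t)\le\operatorname{asc}\beta(\boldsymbol x(t))+C_1(t-t_0). \tag{11}$$

Now $\dot A=(\dot\beta-A)/(t-t_0)$ a.e. Outside the walls, $\dot\beta=\operatorname{asc}\beta$, so (11) gives $\dot A\ge-C_1$. Inside them, $t-t_0\ge s_0$, so $\dot A\ge-2PM/s_0$. Also $A(t_0+)=\operatorname{asc}\beta(\boldsymbol x(t_0))$.

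By (6), (9) and (10), it follows that $A(t)\ge g(\boldsymbol x(t_0))-5\varepsilon$. Using (6) once more,
$$\beta(\boldsymbol x(t))-\beta(\boldsymbol x(t_0))\ge\int_{t_0}^t(g(\boldsymbol x)-6\varepsilon)\,ds. \tag{12}$$

*Step 2: Ascent along the whole solution.* We claim that every window $[t,t+t_w]\subseteq[0,t_f]$ contains a good time, or the solution spends at least time $t_*$ of it in $\mathcal Z$.

If $\operatorname{dist}(\boldsymbol x(t),\Sigma)\le\rho$, this follows from Lemma 4, (G) and (W). Otherwise, either $t$ is good, or a wall $\mathcal W_k$ is met at some $t'\in(t,t+s_0]$. In the latter case, $\tau_k=\theta_k$ at some $t_0\in[t',t'+s_0]$. At that time the distance to $\Sigma$ is at least $\rho-2Ms_0\ge r_1$, so $t_0$ is good by (W).

Divide $[0,t_f]$ into consecutive windows and a shorter remainder. Mark one time in each window, choosing a good one if possible, and cut $[0,t_f]$ at the marks. The initial piece has length at most $t_w$, and the others at most $2t_w$.

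On a piece starting at a good mark, (12) holds. On any piece, the right side of (12) exceeds the left by at most $B$ times its length. Each mark that is not good accounts for time $t_*$ in $\mathcal Z$. With (6), we get
$$\beta(\boldsymbol x(t_f))-\beta(\boldsymbol x(0))\ge\int_0^{t_f}\Big(g(\boldsymbol x)-6\varepsilon-\frac{2\varepsilon}{t_*}\mathbf 1_{\mathcal Z}(\boldsymbol x)\Big)dt-\varepsilon. \tag{13}$$

*Step 3: Kinks compensate for the time in slits.* The slits are finitely many disjoint compact sets. For slit $\iota$, let $z_\iota=x_i-\text{const}$ vanish on its plane. Choose smooth functions $\chi_\iota\ge0$ with disjoint compact supports and $\chi_\iota=2\varepsilon/(ct_*)$ on slit $\iota$. Take each support inside an open set where the feedback is $w_\pm$ on $\{\pm z_\iota\ge0\}$. Define
$$\Psi=\sum_\iota\chi_\iota|z_\iota|,\qquad\Gamma(x)=\{(v,\ g(x)-6\varepsilon-d\Psi(x;v))\mid v\in G(x)\}.$$
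In the open set of slit $\iota$, we have $d\Psi(x;w_\pm(x))=\pm\nabla(\chi_\iota z_\iota)(x)\cdot w_\pm(x)$ on $\{\pm z_\iota\ge0\}$. Thus $d\Psi$ is continuous on the graph of $G$, and $\Gamma$ has compact graph.

Let $(\dot{\boldsymbol x},\dot{\boldsymbol y})\in\operatorname{conv}\Gamma(\boldsymbol x)$. The function $\Psi$ is smooth away from the sets $\{z_\iota=0\}\cap\operatorname{supp}\chi_\iota$. At almost all times spent in such a set, $\frac d{dt}\Psi(\boldsymbol x)=0$, whereas $d\Psi(x;w_\pm)\ge c\chi_\iota(x)$ for both signs. Consequently,
$$\dot{\boldsymbol y}\le g(\boldsymbol x)-6\varepsilon-\frac d{dt}\Psi(\boldsymbol x)-\frac{2\varepsilon}{t_*}\mathbf 1_{\mathcal Z}(\boldsymbol x)\quad\text{a.e.}$$

By (13), Lemma 1 applies with $\phi=\beta-\Psi$. Let $W$ be the resulting function, and put $b_\pm=W\pm\sum_\iota\chi_\iota z_\iota$. Since the supports are disjoint,
$$b':=W+\Psi=\max\{b_+,b_-\}.$$
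On $\mathcal X$, we have $|b'-b|\le5\varepsilon$ and $db'(x;v)\ge g(x)-7\varepsilon$ for all $v\in G(x)$. It follows that
$$S(x,\nabla b_\pm(x))\ge g(x)-7\varepsilon\qquad\text{whenever }b_\pm\text{ is active at }x\in\mathcal X. \tag{14}$$
Indeed, where $\chi_\iota>0$, use $v=w_\pm(x)$. Where all $\chi_\iota$ vanish, so do their gradients, and $\nabla b_\pm=\nabla b'=\nabla W$.

*Step 4: Passing to the grid.* Given a grid of mesh size $\Delta$, shift each $z_\iota$ by a constant of size at most $\Delta$, so that it vanishes on a grid plane. Keep $W$ and $\chi_\iota$ fixed, and call the resulting functions $\tilde b_\pm$ and $\tilde b=\max\{\tilde b_+,\tilde b_-\}$.

As $\Delta\to0$, we have $\tilde b_\pm\to b_\pm$ in $C^1$, and limits of active branches are active. By (14) and compactness, $\operatorname{asc}\tilde b\ge g-8\varepsilon$ on $\mathcal X$ for small $\Delta$.

On each cell meeting $\mathcal X$, the function $\tilde b$ is smooth, with second derivatives bounded independently of the grid. Let $\hat b$ be its multilinear interpolant. Each partial derivative of $\hat b$ on a cell is a convex combination of difference quotients of $\tilde b$ along parallel edges. Values and gradients thus agree up to $O(\Delta)$ on each closed cell.

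Every ray has an initial segment in one closed cell, so $|\operatorname{asc}\hat b-\operatorname{asc}\tilde b|=O(\Delta)$ on $\mathcal X$. For small $\Delta$, this gives (4) with $9\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### F. Application to the Predictive CBF

The hypotheses on $b$ below are the properties derived for $H_T$ in [1], with $\delta'=\delta-\gamma T$.

**Corollary 6.** Let all states in $\mathcal D$ be steerable. Let $b\le h$ be locally Lipschitz, with $\operatorname{asc}b\ge\gamma$ on $\{b<\delta'\}$. Let $\mathcal X\subset\mathcal D$ be compact and $0<\varepsilon<\min\{\gamma,\delta'/2\}$. Then every sufficiently fine grid carries a grid function $\hat b$ such that, on $\mathcal X$,
$$b-\varepsilon\le\hat b\le b\le h,\qquad\operatorname{asc}\hat b\ge\gamma-\varepsilon\ \text{ where }\hat b\le\delta'-2\varepsilon .$$
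Moreover, $\hat b$ satisfies (2) on $\mathcal X$, without error, for some $\alpha$.

*Proof.* Shrink $\mathcal D$ around $\mathcal X$ so that $\operatorname{asc}b\ge-B'$ for a constant $B'>0$. Let $g$ be a continuous nonincreasing function of $b$, equal to $\gamma$ for $b\le\delta'-\varepsilon$ and to $-B'$ for $b\ge\delta'$. Apply Theorem 2 with error $\varepsilon/2$, and subtract $\varepsilon/2$. Inequality (2) holds for any $\alpha\ge-(\gamma-\varepsilon)$ with $\alpha(\delta'-2\varepsilon)\ge B'+\varepsilon$. ∎

Thus, for shifts $\lambda\geq0$ with $\dot\lambda\ge-(\gamma-\varepsilon)$, we have $\operatorname{asc}\hat b+\dot\lambda\ge0$ at every point of $\mathcal X$ on the moving boundary $\{\hat b+\lambda(t)=0\}$.

## V. Limits of Grid Realization

### A. Velocities in an Orthant

If no coordinate can be reversed, kinks on grid faces do not help.

**Theorem 7.** Let $b+\frac C2\|\cdot\|^2$ be convex on $\mathcal B_r(x_0)\subset\mathcal D$, and let $F(x)$ lie in an orthant for each $x$ in this ball. Then there is $C'$ with the following property. If $0<\varepsilon<Cr^2/4$, and $\hat b$ is cellwise smooth on any grid with $|\hat b-b|\le\varepsilon$ on the ball, then
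$$\operatorname{asc}\hat b\le m_b(x_0)+C'\sqrt\varepsilon$$
on a nonempty open subset of the ball within distance $C'\sqrt\varepsilon$ of $x_0$.

*Proof.* Let $p\in\partial b(x_0)$ attain $m_b(x_0)$, and put
$$\phi(x)=b(x_0)+p\cdot(x-x_0)-C\|x-x_0\|^2 .$$
Semiconvexity gives $b-\phi\ge\frac C2\|x-x_0\|^2$. A minimizer $y$ of $\hat b-\phi$ on the ball therefore satisfies $\|y-x_0\|\le2\sqrt{\varepsilon/C}<r$.

After reflecting coordinates, $F(y)\subseteq\mathbb R^n_{\ge0}$. Some cell $\mathcal Q$ contains $y-[0,s]^n$ for small $s$. Let $\hat p$ be the gradient of $\hat b|_{\mathcal Q}$ at $y$. Minimality along each negative coordinate direction gives $\hat p\le\nabla\phi(y)$ componentwise. Hence
$$S(y,\hat p)\le S(y,\nabla\phi(y))\le S(x_0,p)+O(\sqrt\varepsilon),$$
with a constant independent of $\hat b$ and the grid. After enlarging the constant, continuity extends this bound to the interior points of $\mathcal Q$ near $y$. ∎

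At a ridge point, the asymptotic loss is thus at least $g(x_0)-m_b(x_0)>0$. Together with Theorem 2, this gives an exact criterion for single integrators.

**Corollary 8.** Let $\dot x=u$ with $0\notin\operatorname{conv}\mathcal U$, and let $b$ be locally semiconvex and satisfy (3). Then $(b,g)$ is realizable if and only if $\mathcal R=\emptyset$ or $\mathcal U$ lies in no orthant.

The obstruction also has a global form, which requires no closeness to a given function.

**Proposition 9.** Let $F(x)\subseteq\mathbb R^n_{\ge0}$ for all $x$. If a cellwise smooth $\hat b:\mathbb R^n\to\mathbb R$ is a shiftable CBF, then every connected component of $\{\hat b<0\}$ is unbounded.

*Proof.* Suppose that $\mathcal N$ is a bounded component. Decrease $\Lambda$ until $\hat b\le-\Lambda$ somewhere in $\mathcal N$. Let $\Phi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-\Lambda]$ and to $0$ on $[0,\infty)$. For small $\eta>0$, the function $\Phi(\hat b(x))+\eta\sum_ix_i$ attains its minimum over $\overline{\mathcal N}$ at some $y\in\mathcal N$.

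With $\mathcal Q$ and $\hat p$ as above, $\Phi'(\hat b(y))\hat p_i+\eta\le0$ for all $i$. This forces $-\Lambda<\hat b(y)<0$ and $\hat p_i<0$ for all $i$. At nearby interior points of $\mathcal Q$, we get $\operatorname{asc}\hat b\le0<-\alpha(\hat b)$, contradicting (2). ∎

### B. Interpolation of Exact Values

Theorem 2 changes the nodal values. Using the exact values generally loses ascent at a kink that is not aligned with the grid.

**Proposition 10.** Near $x_0$, let $b=\max\{b_1,b_2\}$ with $b_1,b_2\in C^1$ and $b_1(x_0)=b_2(x_0)$. Put
$$\nu=\nabla(b_1-b_2)(x_0),\qquad\bar p=\tfrac12\nabla(b_1+b_2)(x_0).$$
Suppose that $\nu$ is not a real multiple of an integer vector. Let $\hat b_\Delta$ be the multilinear interpolant of $b$ on $\Delta\mathbb Z^n$. Then, as $\Delta\to0$, there are cell centers $x_\Delta\to x_0$ with $\operatorname{asc}\hat b_\Delta(x_\Delta)\to S(x_0,\bar p)$.

*Proof.* The set $\nu\cdot\mathbb Z^n$ is dense in $\mathbb R$. For each $\eta>0$, there is thus $R_\eta$ such that, for every $\Delta$, some cell center within $R_\eta\Delta$ of $x_0$ satisfies $|\nu\cdot(x_\Delta-x_0)|\le\eta\Delta$. On that cell,
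$$b(x)=b(x_0)+\bar p\cdot(x-x_0)+\tfrac12|\nu\cdot(x-x_\Delta)|+O(\eta\Delta)+o(\Delta).$$
The absolute value is even about $x_\Delta$, so its interpolant has zero gradient there. Hence $\nabla\hat b_\Delta(x_\Delta)=\bar p+O(\eta)+o(1)$. Let $\eta\to0$ sufficiently slowly. ∎

If $S(x_0,\bar p)<g(x_0)$, all sufficiently fine interpolants of this kind miss the rate $g$ by a fixed amount.

## VI. Examples

### A. A Jump in the Realizable Rate

**Example 1.** For $|\eta|\le1$, consider the planar single integrator with a triangular obstacle:
$$\mathcal U=\operatorname{conv}\big([1,2]^2\cup\{(2+\eta,-\eta)\}\big),$$
$$h(x)=\max\{2x_1-3x_2,\ 2x_2-3x_1,\ x_1+x_2\}-1 .$$
The inputs $(2,1)$, $(1,2)$ and $(2,2)$ increase the three branches at rates $1$, $1$ and $4$. Thus $\operatorname{asc}h\ge1$. Since $h\ge-1$, the predictive synthesis with terminal set $\{h\ge\delta\}$, $T=\delta+1$ and $\gamma<\delta/T$ returns exactly $H_T=h$.

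The input $(1,1)$ shows that $m_h\ge-1$ everywhere. On the ray $x_1=x_2<0$, we have $-(\frac12,\frac12)\in\partial h$. As $u_1+u_2\ge2$ on $\mathcal U$, it follows that $m_h=-1$ there.

- For $\eta\le0$, the largest realizable constant rate is exactly $-1$. Theorem 7 gives the upper bound, and Theorem 2 attains it because the ridge for $g=-1$ is empty. By Proposition 9, every cellwise smooth shiftable CBF for this obstacle excludes an unbounded set.
- For every $\eta>0$, all states are steerable, and the rate $+1$ is realizable.
- For every $\eta$ and $\Delta$, the interpolant of $H_T$ on $\Delta\mathbb Z^2$ has gradient $-(\frac12,\frac12)$ at the cell centers on the ray. Its ascent rate there is $-1$.

### B. The Single Integrator of [1] on a Rotated Grid

**Example 2.** For $\mathcal U=[1,2]\times[-2,2]$ and a circular obstacle, the kink reported in [1] follows a coordinate axis. Center the obstacle at the origin and rotate $\mathcal U$ by $45^\circ$, so that $u_1+u_2\ge\sqrt2$. Use a terminal set and a grid that are symmetric under $x_1\leftrightarrow x_2$. The interpolant $\hat b$ of $H_T$ inherits this symmetry.

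Suppose that the diagonal contains a node inside the obstacle and, upstream of it, a node with $H_T\ge0$. Then $\varphi(s)=\hat b(s,s)$ has $\varphi'(s)<0$ at non-nodal points with negative values arbitrarily close to zero. There $\nabla\hat b=\frac12\varphi'(s)(1,1)$, so every input causes descent. On no such grid is $\hat b$ a shiftable CBF, although every state is steerable.

### C. A System That Can Stop

**Example 3.** The condition $0\notin F(x)$ cannot simply be dropped from Assumption 1. Let $\dot x=(u,0)$ with $|u|\le1$, and take $b=|x_1-x_2|$ and $g=1$. The velocity set lies in no orthant. Suppose that (4) holds on $[-1,1]^2$ with $\varepsilon=1/4$.

In each open vertical grid strip within the square, $\partial_1\hat b$ is continuous and nonzero, so it has one sign. The sign cannot change from positive to negative between adjacent strips, since no ascent would be possible on their common edge. The minimizer of $\hat b(\cdot,x_2)$ on $[-1,1]$ is therefore independent of $x_2$. Yet it must lie within $1/2$ of $x_2$ for both $x_2=\pm1$, a contradiction.

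## VII. Conclusion

For steerable systems, the ascent guarantee of a Lipschitz predictive CBF carries over to fine grids with arbitrarily small loss on compact sets, provided the nodal values are adjusted. If the velocities near a ridge point of a semiconvex CBF lie in an orthant, no nodal values, refinement or interpolation order can recover it.

The lower bounds concern the pointwise inequality. They may affect only a thin set of states, so they are compatible with successful simulations. Theorem 2 gives no explicit mesh size. A full characterization also remains open for ridge points at which the system can stop, or which lie on the boundary of the steerable set.

## Appendix

*Proof of Lemma 1.* For $\varrho\in(0,1]$, a *chain* is a finite sequence of steps $x_{k+1}=x_k+s_kv_k$, where $0<s_k\le\varrho$ and $(v_k,\eta_k)\in\Gamma(x_k')$ for some $x_k'\in\mathcal X$ with $\|x_k-x_k'\|<\varrho$. Its duration is $\sum s_k$ and its gain is $\sum s_k\eta_k$.

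We use the convergence theorem for differential inclusions [15, Ch. 1, Sec. 4]: for a convex-valued map with compact graph, a uniform limit of equi-Lipschitz curves is a solution if their state-velocity pairs approach the graph uniformly.

For small $\varrho$, every chain of duration at most $3$ satisfies
$$\text{gain}\le\phi(\text{end})-\phi(\text{start})+2\varepsilon .$$
Otherwise, take violating chains with $\varrho\to0$ and interpolate their states and accumulated gains linearly. The Arzelà–Ascoli theorem and the convergence theorem give a solution that violates the hypothesis of the lemma.

Fix such a $\varrho$. A chain of duration $t$ splits into at most $t/2+1$ chains of duration at most $3$. Its gain is thus at most $\phi(\text{end})-\phi(\text{start})+\varepsilon t+2\varepsilon$. Define
$$W_0(x)=\inf\{\phi(\text{end})-\text{gain}+\varepsilon\cdot\text{duration}\}$$
over all chains starting at $x$, including the empty one. Then $\phi-2\varepsilon\le W_0\le\phi$. Small translates of a chain are chains, so $W_0$ is upper semicontinuous and hence measurable.

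Prepending a step gives
$$W_0(x'+sv)-W_0(x')\ge s(\eta-\varepsilon)$$
for $x\in\mathcal X$, $(v,\eta)\in\Gamma(x)$, $\|x'-x\|<\varrho$ and $0<s\le\varrho$. Let $W$ be the convolution of $W_0$ with a nonnegative mollifier of radius below $\varrho$, small enough that $|W-\phi|\le3\varepsilon$ on $\mathcal X$. Averaging the last inequality, dividing by $s$ and letting $s\downarrow0$ yields $\nabla W(x)\cdot v\ge\eta-\varepsilon$. ∎
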